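# Recovering Individual Trajectories over Time with Imperfect Causal Normalizing Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal normalizing flow that recovers the exogenous variables of a time series can replay an individual's trajectory under another treatment. The existing identifiability theorem requires the flow to match the data distribution exactly, and small errors can be amplified exponentially during a rollout. We prove a stable version of this theorem and determine when it extends to whole trajectories. Suppose that all directed paths from each mediator to the outcome have the same sign. Then the individual counterfactual error is at most $\eta+6\eta^{4/3}$, where $\eta$ is the sum of the observational and interventional Hellinger errors. The bound does not depend on the horizon, the dimension or any Lipschitz constant, and its leading coefficient is optimal. For every other signed graph, no uniform bound tends to zero with $\eta$. For uniformly ergodic models with tight conditional laws and no sign restrictions, we also give a necessary and sufficient condition for stability over an unbounded horizon.

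## 1 INTRODUCTION

Decisions about time-varying treatments often depend on what would have happened to a particular individual. A structural causal model answers this question by inferring the individual's exogenous variables and running the system again under the alternative treatment [Pearl, 2009]. The answer depends on recovering those variables, and on their errors remaining small as they pass through the dynamics.

Causal normalizing flows offer a way to learn such models. Javaloy et al. [2023] proved that they recover exogenous variables up to a component-wise map. Yeom et al. [2026] introduced the Time-Series Causal Normalizing Flow (TSCNF) and showed that one such map serves for all times and almost all histories. These theorems assume an exact distributional match. Transport inequalities control the inferred latents of an inexact flow [Talagrand, 1996], but not the trajectories generated from them. The distinction matters: an exponentially small fitting error can cause a counterfactual error of constant size (Example 1).

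We show that the signs along causal paths decide whether this can happen. When they agree, the error made for individuals is bounded by the errors made in distribution, however strongly the dynamics expand.

**Contributions** We strengthen the identifiability theorem of Yeom et al. [2026] in three ways. 1) We replace exact matching by bounds, for both latents and counterfactual outcomes, whose constants do not depend on the horizon. 2) We give a necessary and sufficient graphical condition for uniform counterfactual stability. 3) We characterize, model by model, when small per-step errors remain harmless over an unbounded horizon.

## 2 PRELIMINARIES

We consider $d$ real-valued series at times $1,\dots,T$. The $n=dT$ nodes $v=(t,j)$ are ordered by time and then by a known contemporaneous causal order. The uniform law on $(0,1)^n$ is $\lambda$. The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is a metric, is invariant under measurable bijections, and satisfies
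$$\mathrm{TV}\le H,\qquad H^2\le 2\,\mathrm{TV},\qquad H^2\le \mathrm{KL}.$$

**Causal Framework** A window causal graph with lags at most $\tau\ge1$ is unrolled into a DAG on the nodes. A structural causal model (SCM) sets $X_v=f_v(Z_v;\mathbf X)$, where $f_v$ reads only the parents of $v$. It is *causally stationary* if the noise law depends only on the series $j$, and the same holds for the mechanism once $t>\tau$. We write $P$ for the law of the trajectory $\mathbf X$.

### 2.1 NORMALIZING FLOWS AND RANKS

A fitted autoregressive flow, or *fit*, has mechanisms $\hat f_v$ and independent latents with a fixed law $P_z$. Its trajectory law is $\hat P$. When the mechanisms increase in their noise arguments, the true and fitted conditional distribution functions are
$$F_v(\cdot\mid\mathbf x)=F_{Z_v}\circ f_v^{-1}(\cdot\,;\mathbf x),\qquad \hat F_v(\cdot\mid\mathbf x)=F_{P_z}\circ\hat f_v^{-1}(\cdot\,;\mathbf x).$$
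We call $U_v=F_v(X_v\mid\mathbf X)$ the true rank and $\hat U_v=\hat F_v(X_v\mid\mathbf X)$ the inferred rank.

### 2.2 TIME-SERIES CAUSAL NORMALIZING FLOWS

Put $a_v=F_{P_z}^{-1}\circ F_{Z_v}$, which depends only on $j$ under causal stationarity. Theorem 1 of Yeom et al. [2026] states that if the initial and conditional laws match, then
$$\hat f_v^{-1}\big(f_v(z;\mathbf x);\mathbf x\big)=a_v(z)\tag{1}$$
at all times and for almost every history. We measure the failure of (1) on the rank scale by
$$\kappa_v(\mathbf x)=\sup_z\Big|F_{P_z}\big(\hat f_v^{-1}(f_v(z;\mathbf x);\mathbf x)\big)-F_{P_z}\big(a_v(z)\big)\Big|.$$

## 3 PROBLEM SETUP

**Assumptions** The variables $Z_v$ are mutually independent. True and fitted mechanisms are jointly measurable and are increasing bijections of $\mathbb R$ in the noise argument. The noise laws and all conditional laws have positive densities. Consequently $\mathbf U\sim\lambda$.

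The fitted mechanism at $v$ may read any ancestors of $v$. This allows the shortcuts created by stacking flow layers, as well as history encoders that lose information. We assume no continuity in the parents, and we assume stationarity only where stated.

**Definition 1** (Signed window graph). *Each edge of the window graph is labelled $+$, labelled $-$, or left unsigned. An SCM is compatible with the labels if each mechanism is nondecreasing in its $+$ parents and nonincreasing in its $-$ parents.*

The true SCM is compatible with the labels; the fit need not be. Leaving every edge unsigned imposes no restriction.

**Target estimand** A *query* consists of an intervention $do(\mathbf X_I=\mathbf b)$ and an outcome node $Y\notin I$. The true and fitted counterfactual trajectories equal $\mathbf b$ on $I$. At other nodes they satisfy
$$X_v^*=F_v^{-1}(U_v\mid\mathbf X^*),\qquad \hat X_v^*=\hat F_v^{-1}(\hat U_v\mid\hat{\mathbf X}^*).$$
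Both are functions of the same factual trajectory. They coincide when (1) holds at the factual and counterfactual inputs. We study
$$\operatorname{err}(y)=\Pr\big(\mathbf 1\{Y^*>y\}\ne\mathbf 1\{\hat Y^*>y\}\big).$$
Integrating over thresholds gives $\mathbb E|g(Y^*)-g(\hat Y^*)|\le\sup_y\operatorname{err}(y)$ for every continuous nondecreasing $g:\mathbb R\to[0,1]$.

**Fitting error** Let $P^*$ and $\hat P^*$ be the interventional trajectory laws of the two models, each driven by its own independent noise. Define
$$\eta=H(P,\hat P)+H(P^*,\hat P^*).$$
Thus $\eta$ compares only observational and interventional distributions. Corollary 1 bounds it by the training objective under an overlap condition.

## 4 STABLE IDENTIFIABILITY OF TSCNF

### 4.1 SEPARATING MEDIATORS FROM OTHER VARIABLES

At a node that the intervention cannot affect, inferring the latent and applying the mechanism cancel exactly. Errors therefore enter only between the treatment and the outcome.

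**Definition 2** (Coherent query). *A node $v\notin I$ is a mediator if it descends from a node of $I$ and has a directed path to $Y$ that avoids $I$. The trivial path is allowed and has sign $+$. The query is coherent if, for every mediator $v$, all such paths consist of signed edges and have the same product of signs, denoted $s_v$.*

Edges leaving treatments or unaffected covariates are unrestricted. In particular, a treatment may help some individuals and harm others. Coherence can be checked in one backward pass through the unrolled graph.

### 4.2 MODEL IDENTIFIABILITY UNDER AN IMPERFECT FIT

**Theorem 1** (Stable identifiability of TSCNF).

*(i) For every SCM and every fit,*
$$\mathbb E\min\Big\{1,\sum_v\kappa_v(\mathbf X)^2\Big\}\le 6H^2(P,\hat P).$$

*(ii) If the query is coherent, then for every compatible SCM and every fit,*
$$\sup_y\operatorname{err}(y)\le\min\{\eta+6\eta^{4/3},\,5\eta\}.$$
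*The leading coefficient $1$ cannot be replaced by a smaller universal constant.*

*(iii) If the query is not coherent, there is $c>0$, depending only on the signed graph and the query, with the following property. For every $\eta_0>0$, some SCM and fit have $\eta\le\eta_0$ and $\sup_y\operatorname{err}(y)\ge c$. Both can be chosen causally stationary, compatible with the labels, and smooth with Gaussian noise.*

When $P=\hat P$, part (i) gives (1). Parts (ii) and (iii) are the main new statements. They leave no intermediate regime: the worst-case error is either $O(\eta)$ or bounded away from zero. If all edges are unsigned, uniform stability holds exactly when there is no mediator other than $Y$.

**Proof Sketch** The fitted counterfactual is the output of the *true* intervened model driven by perturbed ranks, whose law is within $\eta$ of uniform. We replace the ranks one at a time. Coherence ensures that each replacement moves the outcome in a direction that does not depend on later noise. Its mean absolute effect is then a change in a conditional probability. These conditional probabilities lie in $[0,1]$, which bounds their total quadratic variation and removes the dependence on $n$. For the converse, two paths of opposite signs can cancel except for a rapid oscillation. Appendices B.1–B.3 give the proof.

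### 4.3 ROLLOUTS OVER AN UNBOUNDED HORIZON

A fixed per-step error eventually makes the distance between whole trajectory laws large. We now ask when individual outcomes nevertheless stay accurate.

Let $T=\infty$, let the SCM be causally stationary, and hold a set $\mathcal J$ of series at constant values at all times. Among the other series, let $\mathcal D$ contain those reachable from $\mathcal J$ and let $\mathcal N$ contain the rest. Fix an outcome series $(Y_t)$ outside $\mathcal J$.

**Assumption 1** (Forgetting and tightness). *The Markov chain of length-$\tau$ windows of $\mathbf X^*$, with kernel $\mathsf K$, has a stationary law $\pi$ such that $\beta(k)=\sup_s\mathrm{TV}(\mathsf K^k(s,\cdot),\pi)\to0$. The conditional laws $F_v(\cdot\mid\mathbf x)$ of the series in $\mathcal D$ form a tight family.*

Uniform ergodicity implies geometric decay, so $\sum_k\beta(k)<\infty$. Let $(\mathbf X_t^\circ)_{t\in\mathbb Z}$ be the stationary intervened process, let $\mathbf U^\circ$ be its ranks, and put $\xi_t^\circ=(\mathbf U_t^{\circ,\mathcal D},\mathbf X_t^{\circ,\mathcal N})$. Call the outcome *noise-determined* if $Y_0^\circ$ is almost surely a function of $(\xi_t^\circ)_{t\le0}$.

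A fit has *tolerance* $\delta$ if $H(F_v(\cdot\mid\mathbf x),\hat F_v(\cdot\mid\mathbf x))\le\delta$ for all $v$ and $\mathbf x$. Let $\Omega_y(\delta)$ be the supremum of $\operatorname{err}(y)$ over these fits and over all outcome times.

**Theorem 2** (Stability at all horizons). *Under Assumption 1:*

*(a) $\lim_{\delta\to0}\Omega_y(\delta)=0$ for every $y$ if and only if the outcome is noise-determined.*

*(b) If the query is coherent at every outcome time, then*
$$\Omega_y(\delta)\le 2d\delta\Big(\tau+2\sum_{k\ge1}\beta(k)\Big).$$

Part (a) uses neither signs nor continuity in the parents. The proof is in Appendix B.4.

### 4.4 THEORETICAL DISCUSSION

The excess population negative log-likelihood of a fit is $\mathrm{KL}(P\|\hat P)$. It controls counterfactual error under an overlap condition imposed on each mechanism separately.

**Corollary 1** (Likelihood training). *Let the query be coherent and draw $\mathbf b$ from a law $\nu$. For each $v\notin I$, consider the variables read by $f_v$ or $\hat f_v$. Suppose their true interventional law, averaged over $\nu$, is at most $C$ times their observational law. Then*
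$$\mathbb E_\nu\sup_y\operatorname{err}(y)\le5(1+\sqrt C)\sqrt{\mathrm{KL}(P\|\hat P)}.$$

*Proof.* The chain rule writes each divergence as a sum of expected conditional divergences. Comparing them term by term gives $\mathbb E_\nu\mathrm{KL}(P^*\|\hat P^*)\le C\,\mathrm{KL}(P\|\hat P)$. Apply $H^2\le\mathrm{KL}$, Jensen's inequality and Theorem 1(ii). □

Independence of the exogenous variables can also be approximate.

**Corollary 2** (Dependent noise). *Suppose the ranks $(F_{Z_v}(Z_v))_v$ have a joint law within Hellinger distance $\rho$ of $\lambda$. Every coherent query satisfies $\sup_y\operatorname{err}(y)\le5\eta+11\rho$.*

*Proof.* The set of rank vectors on which the two answers disagree depends only on the mechanisms and the noise marginals. Making the ranks independent moves each of $P$ and $P^*$ by at most $\rho$. This set therefore has $\lambda$-measure at most $5(\eta+2\rho)$. Restoring the dependence adds at most $\rho$. □

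## 5 EXAMPLES

**Example 1 (Lipschitz mechanisms do not suffice).** Let $A_t,Z_t,Z_t'$ be independent standard normal variables, and set
$$M_t=2M_{t-1}+Z_t,\qquad M_0=0,\qquad Y_t=g(M_t)+Z_t'.$$
The graph permits $A_t\to M_t$, and the fit adds $\delta A_t$ to that mechanism. Under $do(A_1=0)$, the KL chain rule gives $\eta\le\delta\sqrt{2T}$, while
$$\hat M_T^*=M_T^*-2^{T-1}\delta A_1.$$
Take $\delta=2^{1-T}$ and outcome $Y_T$. If $g=\sin$, then $\operatorname{err}(0)$ tends to a positive constant, because $M_T^*$ becomes uniform modulo $2\pi$. If $g$ is any increasing function, Theorem 1 bounds the error by $5\sqrt{2T}\,2^{1-T}$.

**Example 2 (The leading coefficient is optimal).** Take $T=1$, an unsigned edge $A\to Y$, independent standard normal $A$ and $Y$, and $do(A=0)$. Choose $y$ with $\Pr(Y\le y)=(1+\delta)/2$. Rescale the normal density on each side of $y$ so that this probability becomes $(1-\delta)/2$. The new law is at Hellinger distance $\eta_1$, where $\delta=\eta_1\sqrt{1-\eta_1^2/4}$.

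Let the fit use the new law when $|A|<r$ and the true law otherwise. As $r\to0$ we have $\eta\to\eta_1$, while $\operatorname{err}(y)\to\delta$. Finally, $\delta/\eta_1\to1$ as $\eta_1\to0$.

**Example 3 (Forgetting in distribution does not suffice).** Let $Y_t=Z_t+\{Y_{t-1}+A_t\}$, where braces denote the fractional part and $Z_t$ is standard normal. Under $do(A_t\equiv0)$ this is a version of Tsirelson's equation [Yor, 1992]. Assumption 1 holds because the conditional means lie in $[0,1)$.

In the stationary process, $\{Y^\circ_{-k-1}\}$ is uniform and independent of $Z_{-k},\dots,Z_0$. The same is then true of $\{Y_0^\circ\}$, for every $k$. The outcome is not noise-determined, so stability over an unbounded horizon fails.

## 6 CONCLUSION

Identifiability of TSCNF survives imperfect fitting with constants independent of the horizon. It extends uniformly to individual counterfactual outcomes exactly for coherent queries. Under Assumption 1, a given model is stable at all horizons exactly when its outcome is noise-determined. These are population guarantees. Turning them into sample-size bounds additionally requires overlap and control of the complexity of the flow class.

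## References

J. Backhoff-Veraguas, S. Källblad, and B. A. Robinson. Adapted Wasserstein distance between the laws of SDEs. arXiv preprint, 2022.

R. Baptista, Y. Marzouk, and O. Zahm. On the representation and learning of monotone triangular transport maps. *Foundations of Computational Mathematics*, 2024.

M. Beiglböck and M. Zona. Pinsker's inequality for adapted total variation. arXiv preprint, 2025.

V. I. Bogachev, A. V. Kolesnikov, and K. V. Medvedev. Triangular transformations of measures. *Sbornik: Mathematics*, 2005.

M. Braun, A. Daoud, and J. M. Peña. Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.

Y. Chen and D. Du. Exogenous isomorphism for counterfactual identifiability. *ICML*, 2025.

A. Javaloy, P. Sánchez-Martín, and I. Valera. Causal normalizing flows: from theory to practice. *NeurIPS*, 2023.

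Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields*, 1986.

S. Mangan and U. Alon. Structure and function of the feed-forward loop network motif. *PNAS*, 2003.

A. Nasr-Esfahany, M. Alizadeh, and D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.

R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 2007.

J. Pearl. *Causality*. Cambridge University Press, 2009.

J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 1996.

M. Rosenblatt. Stationary processes as shifts of functions of independent random variables. *Journal of Mathematics and Mechanics*, 1959.

L. Rüschendorf. The Wasserstein distance and approximation theorems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1985.

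M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

P. Tan, J. Chen, and D. Du. Counterfactual identifiability beyond global monotonicity: non-monotone triangular structural causal models. arXiv:2605.04413, 2026.

T. J. VanderWeele and J. M. Robins. Signed directed acyclic graphs for causal inference. *Journal of the Royal Statistical Society B*, 2010.

M. P. Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 1990.

Y. Yeom, J. Kim, T. Yun, J. Lyu, J.-H. Kim, S. Lee, J. Yang, H. Jung, W. Lim, and S. Lee. Estimating interventional outcomes over time with causal normalizing flow. *UAI*, PMLR 337:7856–7895, 2026.

M. Yor. Tsirel'son's equation in discrete time. *Probability Theory and Related Fields*, 1992.

# Supplementary Material

## A APPENDIX FOR PRELIMINARIES

### A.1 EXTENDED RELATED WORK

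**Exact identifiability** Nasr-Esfahany et al. [2023] and Chen and Du [2025] identify counterfactuals in bijective and triangular monotone models. Tan et al. [2026] relax global monotonicity, and Braun et al. [2026] describe the remaining ambiguity for vector outcomes. These identifiability results compare models with identical distributions.

**Stability of triangular maps** For a Gaussian base, the argument of Talagrand [1996] bounds the total mean squared latent error by $2\,\mathrm{KL}(P\|\hat P)$; see also Baptista et al. [2024]. Theorem 1(i) is a Hellinger variant of this fact, and we make no strong novelty claim for it. Bogachev et al. [2005] prove qualitative continuity of triangular maps in total variation.

The closest route to Theorem 1(ii) that we know combines two results. The common-rank coupling is optimal among bicausal couplings when both processes are stochastically monotone [Rüschendorf, 1985, Backhoff-Veraguas et al., 2022]. The adapted Pinsker inequality of Beiglböck and Zona [2025] then gives a bound of order $\sqrt{n\,\mathrm{KL}}$. Our bound removes the factor $\sqrt n$, needs no monotonicity of the fit in its parents, and includes the error of inferring the latents.

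**Ideas used in the proofs** Signed causal graphs are due to Wellman [1990] and VanderWeele and Robins [2010]. The term "coherent" follows Mangan and Alon [2003]. Lemma 1 is a standard Hellinger-process localization, in the manner of Kabanov et al. [1986]. Lemma 2 is related to the use of Cauchy–Schwarz for monotone influences by O'Donnell and Servedio [2007]. Propp and Wilson [1996] use monotonicity to turn mixing into pathwise agreement. Representing a process as a function of its innovations is the problem studied by Rosenblatt [1959].

## B APPENDIX FOR THEORETICAL RESULTS

### B.1 A DIMENSION-FREE COUPLING INEQUALITY

Let $\mathbf U\sim\lambda$ and $\mathcal F_i=\sigma(U_1,\dots,U_i)$. A *triangular perturbation* is a measurable map $S$ with $\tilde U_i=S_i(U_i;\mathbf U_{<i})$, where each $S_i(\cdot\,;\mathbf u_{<i})$ is an increasing bijection of $(0,1)$. We require $\tilde U_i$ to have a positive conditional density $q_i$ given $\mathcal F_{i-1}$. Write
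$$h_i^2=\int_0^1(\sqrt{q_i}-1)^2,\qquad H_S=H(S_\#\lambda,\lambda).$$
The vectors $\mathbf U_{\le i}$ and $\tilde{\mathbf U}_{\le i}$ determine each other, so $\tilde{\mathbf U}$ has density $\prod_iq_i$.

**Lemma 1** (Localization). *We have $H_S^2\le\sum_i\|h_i\|_\infty^2$. For each $c\in(0,1)$ there is a stopping time $\sigma\in\{1,\dots,n,\infty\}$ such that*
$$\Pr(\sigma<\infty)\le\frac{H_S^2}{c^2},\qquad \mathbb E\sum_{i\le\sigma\wedge n}h_i^2\le\frac{H_S^2}{1-c}.$$

*Proof.* Put $R_0=1$ and $R_i=\prod_{k\le i}q_k(\tilde U_k)^{-1/2}$. Then $R_i^2$ is a martingale, and
$$\mathbb E[R_i\mid\mathcal F_{i-1}]=R_{i-1}(1-h_i^2/2),\qquad \mathbb ER_n=1-H_S^2/2.$$
Telescoping gives $H_S^2=\sum_i\mathbb E[R_{i-1}h_i^2]$. Since $\mathbb ER_{i-1}\le1$, the first claim follows.

Let $\sigma$ be the first $i$ with $R_i<1-c$. On $\{i\le\sigma\}$ we have $R_{i-1}\ge1-c$, which bounds the stopped sum. The function $r\mapsto(1-\sqrt r)^2$ is convex, so $(1-R_i)^2$ is a submartingale with final mean $H_S^2$. Doob's inequality bounds $\Pr(\sigma<\infty)$. □

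Call a measurable $\varphi:(0,1)^n\to[0,1]$ *admissible for $S$* if every coordinate $i$ satisfies one of the following: $\varphi$ is nondecreasing in $u_i$; $\varphi$ is nonincreasing in $u_i$; or $S_i$ is the identity.

**Lemma 2** (Summing the errors). *If $\varphi$ is admissible and $K=\sum_i\mathbb Eh_i^2$, then*
$$\mathbb E|\varphi(\tilde{\mathbf U})-\varphi(\mathbf U)|\le3K+\sqrt{K+8K^2}.$$

*Proof.* Define
$$m_i(\mathbf u_{\le i})=\int\varphi(\mathbf u)\,d\mathbf u_{>i},\qquad M_i=m_i(\tilde{\mathbf U}_{\le i}),\qquad D_i(r)=m_i(\tilde{\mathbf U}_{<i},r)-M_{i-1}.$$
Then $|D_i|\le1$, $\int_0^1D_i=0$ and $M_i-M_{i-1}=D_i(\tilde U_i)$. Put
$$e_i=\mathbb E\big[|D_i(\tilde U_i)-D_i(U_i)|\,\big|\,\mathcal F_{i-1}\big],\qquad \Delta=\sum_i\mathbb Ee_i.$$

*Step 1: replacing coordinates.* Let $\mathbf W^i=(\tilde{\mathbf U}_{\le i},\mathbf U_{>i})$. Given $\mathcal F_i$, the difference $\varphi(\mathbf W^i)-\varphi(\mathbf W^{i-1})$ has a fixed sign, by admissibility. The coordinates $\mathbf U_{>i}$ remain independent and uniform. The conditional mean of the absolute difference is therefore $|D_i(\tilde U_i)-D_i(U_i)|$. Hence
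$$\mathbb E|\varphi(\tilde{\mathbf U})-\varphi(\mathbf U)|\le\Delta.\tag{2}$$

*Step 2: one coordinate.* Condition on $\mathcal F_{i-1}$. If $D_i$ is monotone, the events $\{D_i(\tilde U_i)>s\}$ and $\{D_i(U_i)>s\}$ are intervals of values of $U_i$ adjoining the same endpoint of $(0,1)$. They are nested, so
$$e_i=\int_{\mathbb R}\Big|\int_{\{D_i>s\}}(q_i-1)\Big|\,ds.\tag{3}$$
If $S_i$ is the identity, both sides vanish.

For $s<0$, replace $\{D_i>s\}$ by its complement, using $\int(q_i-1)=0$. Integrating in $s$ gives $e_i\le\int|D_i|\,|q_i-1|$. Now
$$|q_i-1|\le2\sqrt{q_i}\,|\sqrt{q_i}-1|+(\sqrt{q_i}-1)^2.$$
By Cauchy–Schwarz,
$$e_i\le2\gamma_ih_i+h_i^2,\qquad \gamma_i^2:=\int D_i^2q_i=\mathbb E[(M_i-M_{i-1})^2\mid\mathcal F_{i-1}].\tag{4}$$

*Step 3: quadratic variation.* Since $\int D_i=0$, we have $|\mathbb E[M_i-M_{i-1}\mid\mathcal F_{i-1}]|\le e_i$. Take expectations and sum in the identity
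$$(M_i-M_{i-1})^2=(M_i-\tfrac12)^2-(M_{i-1}-\tfrac12)^2-(2M_{i-1}-1)(M_i-M_{i-1}).$$
As $M_i\in[0,1]$, this gives $\sum_i\mathbb E\gamma_i^2\le\frac14+\Delta$. Summing (4) and applying Cauchy–Schwarz again yields
$$\Delta\le\sqrt{K(1+4\Delta)}+K.$$
Either $\Delta\le K$ or $\Delta^2-6K\Delta+K^2-K\le0$. Both imply the claim. □

**Proposition 1** (Monotone functions under triangular perturbations). *If $\varphi$ is admissible for $S$, then*
$$\mathbb E|\varphi(\tilde{\mathbf U})-\varphi(\mathbf U)|\le\min\{H_S+6H_S^{4/3},\,5H_S\}.$$

*Proof.* Put $x=H_S^{1/3}$. If $x=0$, then $\tilde{\mathbf U}=\mathbf U$ almost surely. If $x>0.61$, both bounds exceed one. Otherwise apply Lemma 1 with $c=x/(1+x)$, and replace $S_i$ by the identity when $i>\sigma$.

Since $\{i>\sigma\}\in\mathcal F_{i-1}$, this is again a triangular perturbation for which $\varphi$ is admissible. It has $K\le x^6(1+x)$, and it differs from $S$ with probability at most $x^4(1+x)^2$. Apply Lemma 2, together with $\sqrt{K+8K^2}\le\sqrt K+4K^{3/2}$ and $\sqrt{1+x}\le1+x/2$. The expectation is at most
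$$x^3+x^4\Big[\tfrac12+4x^5(1+x)^{3/2}+3x^2(1+x)+(1+x)^2\Big].$$
The bracket increases with $x$ and is below $5.6$ at $x=0.61$. Finally, $1+6x<5$ in this range. □

### B.2 PROOF OF THEOREM 1(i) AND (ii)

**Lemma 3** (The fit as a perturbation of the noise). *There is a triangular perturbation $S$ with the following properties:*

1. *The true intervened SCM driven by $\tilde{\mathbf U}=S(\mathbf U)$ produces $\hat{\mathbf X}^*$.*
2. *$H_S\le\eta$. If the fit has tolerance $\delta$, then $h_v\le2\delta$ and $|\tilde U_v-U_v|\le2\delta$ for every $v$.*
3. *If $v\notin I$ does not descend from $I$, then $S_v$ is the identity and $\hat X_v^*=X_v^*=X_v$.*

*Proof.* Let $\mathsf A$ send $\mathbf U$ to $\hat{\mathbf U}$. To define $\mathsf B(\mathbf w)$, run the intervened fit with ranks $\mathbf w$, obtaining $\mathbf x$. Set $\mathsf B_v(\mathbf w)=F_v(x_v\mid\mathbf x)$ for $v\notin I$, and $\mathsf B_v(\mathbf w)=w_v$ for $v\in I$. Both maps are triangular perturbations, and so is $S=\mathsf B\circ\mathsf A$. Property 1 follows by induction over the nodes.

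The fitted rank map is a bijection sending $P$ to $\mathsf A_\#\lambda$ and $\hat P$ to $\lambda$. Hence $H_{\mathsf A}=H(P,\hat P)$. The true intervened rank map, extended by the identity on uniform coordinates indexed by $I$, similarly gives $H_{\mathsf B}=H(P^*,\hat P^*)$. Therefore
$$H_S\le H(\mathsf B_\#\mathsf A_\#\lambda,\mathsf B_\#\lambda)+H(\mathsf B_\#\lambda,\lambda)=\eta.$$
The same argument in one coordinate, conditional on its predecessors, gives $h_v\le2\delta$. For any triangular perturbation, $S_v^{-1}$ is the conditional distribution function of $\tilde U_v$. Thus
$$\sup_r|S_v(r;\mathbf U_{<v})-r|\le\tfrac12\int|q_v-1|\le h_v,\tag{5}$$
which completes property 2.

For property 3, argue by induction. All ancestors of such a node keep their factual values. Its fitted mechanism therefore inverts exactly the map used to infer its rank. □

*Proof of Theorem 1(i).* We have $\kappa_v(\mathbf X)=\sup_r|\mathsf A_v(r;\mathbf U_{<v})-r|$. Apply (5) and Lemma 1 to $\mathsf A$ with $c=1/2$. The expectation is at most $4H_{\mathsf A}^2+2H_{\mathsf A}^2$. □

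*Proof of Theorem 1(ii).* Let $\varphi(\mathbf u)=\mathbf 1\{Y^*(\mathbf u)>y\}$, computed in the true intervened SCM. By Lemma 3, $\operatorname{err}(y)=\mathbb E|\varphi(\tilde{\mathbf U})-\varphi(\mathbf U)|$. We check admissibility.

Every edge $w'\to w$ between mediators has label $s_{w'}s_w$, by coherence. Every other parent of a mediator is intervened on or does not descend from $I$. Fix a mediator $v$ and increase $s_vu_v$. Induction over the nodes shows that $s_wX_w^*$ does not decrease for any mediator $w$. Hence $\varphi$ is monotone in $u_v$.

The function $\varphi$ does not depend on ranks in $I$, or on ranks of descendants of $I$ that are not mediators. At all remaining nodes $S_v$ is the identity. Proposition 1 now gives the bound, and Example 2 proves optimality of its leading coefficient. □

### B.3 PROOF OF THEOREM 1(iii)

**Step 1: choosing a subgraph.** Call a mediator *good* if it satisfies the condition in Definition 2. Let $v$ be the last mediator that is not good. All later mediators, including $Y$, are good. Thus one of two cases holds:

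1. An unsigned edge leads from $v$ to a mediator $w_1$.
2. There are distinct mediator children $w_1,w_2$ of $v$ whose edges from $v$ have labels $s_{w_1}$ and $-s_{w_2}$.

For each mediator after $v$, other than $Y$, choose one mediator child. These edges form a tree $\mathcal T$ directed towards $Y$. Also choose a path $u_0\to\cdots\to u_k\to v$ that meets $I$ only at $u_0$. Let $\mathcal W$ consist of the nodes of this path and of $\mathcal T$.

**Step 2: stationary mechanisms.** Several nodes of $\mathcal W$ may belong to the same series, so we let the noise select the role that a mechanism plays. Take all noises standard normal. For $w\in\mathcal W$, choose a unit interval $J_w$, with $J_v=[0,1]$, and a smooth function $\theta_w:\mathbb R\to[0,1]$. Require these functions to have disjoint compact supports, to equal one within distance $1$ of $J_w$, and to be monotone on each side of $J_w$. The event
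$$E=\{Z_w\in J_w\text{ for all }w\in\mathcal W\}$$
has positive probability, independent of all parameters chosen below.

Put $B=6|\mathcal W|+7$. Let $\mathcal W_j$ be the nodes of $\mathcal W$ in series $j$. For $\varepsilon>0$, define
$$f^j(z;\mathbf x)=\varepsilon z+\sum_{w\in\mathcal W_j}\Big[\int_0^z\big(B|\theta_w'|+\mathbf 1\{w\in\{u_0,v\}\}\theta_w\big)+\theta_w(z)G_w(\mathbf x)\Big].$$
Here $G_w$ is a smooth function of the parents of $w$, applied to the corresponding parents at every time. Parents before time $1$ are set to zero.

If $|G_w|\le B$, then $\partial_zf^j\ge\varepsilon$, so $f^j$ is a smooth increasing bijection in $z$. Within distance $1$ of $J_w$ it equals
$$\varepsilon z+c_w+G_w(\mathbf x)+\mathbf 1\{w\in\{u_0,v\}\}\,z,\tag{6}$$
where $c_w$ depends only on $B$ and the functions $\theta$.

Set $G_{u_0}=G_v=0$. For $i\ge1$, set $G_{u_i}=\pm\tanh(x_{u_{i-1}})$, using the label of the edge, or $+$ if it is unsigned. For small $\delta\in(0,\frac12)$, put $\omega(r)=(\delta/\pi)\sin(\pi r/\delta)$. In case 1 let $\iota_{w_1}=\omega$. In case 2 let
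$$\iota_{w_1}(r)=r+\omega(r),\qquad \iota_{w_2}(r)=-r.$$
All other $\iota_w$ vanish. Let $\chi$ be smooth, nondecreasing, bounded in absolute value by $6$, and equal to the identity on $[-5,5]$. For $w\in\mathcal T$, set
$$G_w(\mathbf x)=s_w\Big[\iota_w\big(\chi(x_v-c_v)\big)+\sum_{w'\to w\text{ in }\mathcal T}\chi\big(s_{w'}(x_{w'}-c_{w'})\big)\Big].$$
Each $G_w$ is bounded by $B$. It respects the labels, because $r+\omega(r)$ is nondecreasing and tree edges have labels $s_{w'}s_w$. Since $\theta_w\ge0$, the SCM is compatible with the labels.

On $E$, formula (6) expresses the nodes of $\mathcal W$ through one another, continuously in $\varepsilon\ge0$. At $\varepsilon=0$ it has two consequences:

- $x_{u_k}=\Gamma(x_{u_0})$ for a strictly monotone function $\Gamma$.
- If the mechanism at $v$ receives noise $r\in[-1,2]$, then $Y-c_Y=\sum_w\iota_w(r)=\omega(r)$. All partial sums lie in $[-5,5]$, so $\chi$ acts as the identity.

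**Step 3: the fit.** For $L>0$, put
$$\psi(\mathbf x)=\pm\tanh\big(L(x_{u_k}-\Gamma(b_{u_0}))\big),$$
using the label of $u_k\to v$, or $+$ if it is unsigned. In the series $j$ containing $v$, let
$$\hat f^j(z;\mathbf x)=f^j\big(z+\delta\theta_v(z)\psi(\mathbf x);\mathbf x\big),$$
where $\psi$ again reads the corresponding parent at every time. Leave the other series unchanged. If $\delta\|\theta_v'\|_\infty\le1/2$, this is a smooth stationary fit compatible with the labels.

Let $\phi$ be the standard normal density. By invariance under bijections, each nonzero squared conditional Hellinger distance equals
$$\int\Big(\sqrt{\phi(z+\delta\psi\theta_v(z))\,(1+\delta\psi\theta_v'(z))}-\sqrt{\phi(z)}\Big)^2dz\le C^2\delta^2.$$
Here $C$ depends only on $\theta_v$, since its support is compact and $|\psi|\le1$. Lemma 1, applied to $\mathsf A$ and $\mathsf B$, gives $\eta\le2C\sqrt n\,\delta$, uniformly in $\varepsilon$ and $L$. Fix $\delta$ so that this is at most $\eta_0$.

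**Step 4: disagreement.** On $E$, the fit infers the true noise and applies the true mechanism at each node of $\mathcal W\setminus\{v\}$. At $v$, its counterfactual value is the true mechanism evaluated at noise
$$r=Z_v+\delta\big(\psi(\hat{\mathbf X}^*)-\psi(\mathbf X)\big).$$
Let $\varepsilon\to0$ and then $L\to\infty$. The counterfactual value of $u_k$ tends to $\Gamma(b_{u_0})$. Its factual value tends to $\Gamma(c_{u_0}+Z_{u_0})$, which is almost surely different. Hence $r\to Z_v\pm\delta$, and
$$Y^*-c_Y\to\omega(Z_v),\qquad \hat Y^*-c_Y\to-\omega(Z_v).$$
Since $\omega(Z_v)\ne0$ almost surely, Fatou's lemma gives $\operatorname{err}(c_Y)\ge\Pr(E)/2$ for suitable $L$ and $\varepsilon$. □

### B.4 PROOF OF THEOREM 2

Apply Lemma 3 up to the outcome time $t$. Write
$$\xi_s=(\mathbf U_s^{\mathcal D},\mathbf X_s^{\mathcal N}),\qquad \tilde\xi_s=(\tilde{\mathbf U}_s^{\mathcal D},\mathbf X_s^{\mathcal N}).$$
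Their coordinates differ by at most $2\delta$. Each $\tilde U_v$ is conditionally within $2\delta$ of uniform in total variation. By sequential coupling, any block of $m$ time steps of $\tilde{\mathbf U}$ is within $2\delta dm$ of uniform, conditionally on its past.

**Sufficiency in (a).** Fix $y$ and $\varepsilon>0$. By martingale convergence and density of bounded Lipschitz functions in $L^1$, there are $m$ and a Lipschitz $G$ with values in $[0,1]$ such that
$$\mathbb E\big|\mathbf 1\{Y_0^\circ>y\}-G(\xi^\circ_{-m:0})\big|\le\varepsilon.$$
Choose $k$ with $\beta(k)\le\varepsilon$, and suppose $t\ge\tau+k+m+1$.

The path $\hat{\mathbf X}^*$ follows the true intervened recursion driven by $\tilde{\mathbf U}$. Condition on the past at time $t-k-m-1$. If the later ranks were uniform, the window at time $t-m-1$ would be within $\beta(k)$ of stationarity. Therefore the law of $(\hat Y_t^*,\tilde\xi_{t-m:t})$ is within $\varepsilon+2\delta d(k+m+1)$ of that of $(Y_0^\circ,\xi^\circ_{-m:0})$. The corresponding distance for $(Y_t^*,\xi_{t-m:t})$ is at most $\varepsilon$. Comparing both indicators with $G$ gives
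$$\operatorname{err}(y)\le4\varepsilon+2\delta d(k+m+1)+2\delta\operatorname{Lip}(G),$$
where the Lipschitz constant refers to the maximum norm.

For each of the finitely many earlier $t$, approximate $\mathbf u\mapsto\mathbf 1\{Y_t^*(\mathbf u)>y\}$ within $\varepsilon$ in $L^1(\lambda)$ by a Lipschitz $G_t$ with values in $[0,1]$. The same comparison gives $\operatorname{err}(y)\le2\varepsilon+2\delta dt+2\delta\operatorname{Lip}(G_t)$. Thus $\limsup_{\delta\to0}\Omega_y(\delta)\le4\varepsilon$, and $\varepsilon$ was arbitrary.

**Necessity in (a).** Fix $\delta\in(0,1)$ and put $\rho=\delta^2/2$. By tightness, choose $R$ with $F_v(-R\mid\mathbf x)\le\rho$ for all nodes in the series $\mathcal D$ and all $\mathbf x$. From some time $t_0$ on, each such node $v$ has an intervened ancestor $\alpha(v)$.

Change the conditional law of these nodes only when $x_{\alpha(v)}=b_{\alpha(v)}$. In that case, put mass $\rho$ on $(-\infty,-R]$ with a fixed positive density. Distribute the remaining mass as the true law conditioned on $(-R,\infty)$. The total variation change is at most $\rho$, so this fit has tolerance $\delta$.

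Factual treatments almost surely differ from their assigned values, so $\hat{\mathbf U}=\mathbf U$. In the counterfactual rollout, $U_v<\rho$ makes $\hat X_v^*$ a function of $U_v$ alone. If this occurs throughout $\mathcal D$ for $\tau$ consecutive times, the rollout from those times onward is a function of $\xi$ from those times onward.

Such a run occurs within $t-m,\dots,t$ with probability tending to one as $m\to\infty$, uniformly in $t\ge t_0+m$. Given $\varepsilon>0$, we can therefore fix $m$ so that $\mathbf 1\{\hat Y_t^*>y\}$ is within $\varepsilon$ in $L^1$ of a $[0,1]$-valued function of $\xi_{t-m:t}$. Then $\mathbf 1\{Y_t^*>y\}$ is within $\varepsilon+\Omega_y(\delta)$ of that function.

As $t\to\infty$, the law of $(Y_t^*,\xi_{t-m:t})$ converges in total variation to its stationary version. Hence the $L^1$ distance from $\mathbf 1\{Y_0^\circ>y\}$ to the functions of $(\xi_s^\circ)_{s\le0}$ is at most $\varepsilon+\Omega_y(\delta)$. If $\Omega_y(\delta)\to0$, this distance is zero. Applying this to every rational $y$ shows that the outcome is noise-determined.

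**Part (b).** Use the admissible function $\varphi$ from Appendix B.2. The absolute inner integral in (3) is at most $h_v\le2\delta$, and it vanishes for $s$ outside $[\inf D_v,\sup D_v]$. Thus
$$e_v\le2\delta\,(\sup D_v-\inf D_v).$$
Suppose $v$ lies at time $t-k\ge\tau$, with $k\ge1$. Every value of $m_v$ is an average of $k$-step transition probabilities, and so is within $\beta(k)$ of $\Pr(Y_0^\circ>y)$. The oscillation of $D_v$ is then at most $2\beta(k)$. At most $d\tau$ nodes remain, each with oscillation at most one. Summing in (2) proves the bound. □
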